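# Conditional Sampling of Variational Autoencoders: A Sharp Convergence Threshold for Adaptive Collapsed-Metropolis-within-Gibbs

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive collapsed-Metropolis-within-Gibbs (AC-MWG) samples conditionally from a variational autoencoder by feeding its own past imputations to the encoder. Its existing guarantee assumes a bounded likelihood and rests on the claim that the adaptation leaves the target invariant. We show that this claim is false, and prove convergence without it. The unmodified sampler converges in total variation, for every encoder, whenever the likelihood is square-integrable under the prior, and no moment condition of subquadratic growth suffices. For bounded likelihoods, the worst-case error after $t$ iterations has order exactly $1/t$.

## 1 Introduction

Imputing missing data with a variational autoencoder (VAE) requires samples of the latent variables given the observed part of a data point. This distribution is intractable, and the encoder does not approximate it directly because it expects a complete input. Mattei & Frellsen (2018) complete the input with the current imputation. The AC-MWG sampler of Simkus & Gutmann (2023) uses a randomly chosen *past* imputation instead, and mixes the resulting proposal with the prior.

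Simkus & Gutmann state that AC-MWG converges geometrically when the likelihood is bounded. They treat it as an adaptive independent Metropolis–Hastings algorithm in the sense of Holden et al. (2009), for which adaptation preserves the target exactly. Boundedness is a real restriction, since it can fail for a Gaussian decoder whose variance has no floor.

We observe that *AC-MWG lies outside the class of Holden et al.* Its history feeds back on its current state, and whether it converges depends on the strength of this feedback. In this paper we

- Prove that AC-MWG converges whenever the likelihood is square-integrable under the prior, with an error bound in which the encoder enters only through the initial state (Section 4.1, Theorem A.4).
- Prove that this threshold is sharp: under any subquadratic moment condition, AC-MWG can fail to converge even weakly (Section 3, Theorem B.1).
- Show that the stated invariance and geometric rate fail even with an exact encoder, and that the correct worst-case rate for bounded likelihoods is $1/t$ (Section 4.2, Theorems C.1 and C.2).

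The sampler is therefore valid for a much larger family of models than was claimed, although its convergence is slower.

## 2 Background: Convergence of AC-MWG

We first fix notation, and then describe the sampler and the closest convergence results.

### 2.1 Problem and assumptions

Fix the observed values $x_{\rm obs}$, and write $x$ for the missing values and $p$ for the prior on the latents $z$. Define
$$
w(z)=\frac{p(x_{\rm obs}\mid z)}{p(x_{\rm obs})},\qquad \pi(dz)=w(z)\,p(dz),\qquad D(z,dx)=p(dx\mid x_{\rm obs},z).
$$
The target is $\Pi(dz,dx)=\pi(dz)D(z,dx)$, and $\nu$ denotes its $x$-marginal. We write $\mu(g)=\int g\,d\mu$ and $\|\mu-\mu'\|=\sup_B|\mu(B)-\mu'(B)|$, and use the same symbol for a distribution and its density.

The encoder $q(z\mid x_{\rm obs},x)$ is *any* measurable family of densities. For a fixed $\epsilon\in(0,1)$, let
$$
q_x(z)=(1-\epsilon)\,q(z\mid x_{\rm obs},x)+\epsilon\,p(z),\qquad r_x(z)=\frac{q_x(z)}{\pi(z)}.
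$$
The state space is $\{\pi>0\}$, and proposals outside it are rejected. Thus $r_x\ge\epsilon/w$ and $\pi(r_x)\le1$.

### 2.2 AC-MWG (Simkus & Gutmann, 2023)

The sampler starts from a state $Z_0$, an imputation $X_0\sim D(Z_0,\cdot)$ and a history $H_0=(\hat x)$ with one entry. Iteration $t$ has four steps.

1. **Proposal.** Select an entry $x$ uniformly from the list $H_{t-1}$ and draw $Z'\sim q_x$.
2. **Acceptance.** Set $Z_t=Z'$ with probability $\min\{1,r_x(Z_{t-1})/r_x(Z')\}$, and otherwise set $Z_t=Z_{t-1}$.
3. **Imputation.** Draw $X_t\sim D(Z_t,\cdot)$.
4. **Adaptation.** Set $H_t=(X_0,\dots,X_{t-1})$ after an acceptance, and $H_t=H_{t-1}$ after a rejection.

The first theorem of Simkus & Gutmann (2023, Appendix A) asserts that $\Pi$ is invariant conditionally on the history. Their second and main theorem combines this with the Doeblin condition $q_x\ge a(x)\pi$, where the proof takes $a(x)=\inf_z r_x(z)$. If $w\le W$, it gives an error of at most $(1-\epsilon/W)^t$.

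### 2.3 Independent and adaptive Metropolis–Hastings

Holden et al. (2009) extend the history after every independent proposal, using either the rejected proposal or the state just left. The history does not record which case occurred, and this symmetry gives conditional invariance.

With a fixed proposal, independent Metropolis–Hastings converges without any moment condition on the weights (Tierney, 1994). Their tails affect only the rate (Deligiannidis et al., 2024; Daeijavad & Asoodeh, 2026).

For adaptive samplers that are not invariant, general convergence theorems require stability across the family of kernels. Examples are containment (Roberts & Rosenthal, 2007), simultaneous drift (Atchadé & Fort, 2010; Brown & Rosenthal, 2024) and simultaneous contraction (Hofstadler & Rudolf, 2026). Our main theorem assumes none of these.

## 3 Pitfalls of adapting after accepted moves

We describe three consequences of the history update in step 4. The proofs are in Appendices B and C.

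**Pitfall I. The history reveals whether the proposal was accepted.** The invariance proof of Simkus & Gutmann cancels an acceptance term against a rejection term. This requires the new history entries to come from the same kernel in both cases. AC-MWG adds entries only after an acceptance, so the terms do not cancel. Theorem C.2 gives a VAE with a constant likelihood and an exact encoder in which one iteration from stationarity changes a probability, conditional on the history, from $1/2$ to $5/8$. Convergence theorems for the class of Holden et al. therefore do not apply to AC-MWG, whatever their tail assumptions.

**Pitfall II. The resulting bias decays slowly.** Recent imputations are correlated with the current state, and each is selected with probability about $1/t$. In the same VAE there is a set $B$ with
$$
\mathbb P(Z_t\in B)-\pi(B)=\frac{2}{189\,t}+o(1/t).
$$
Hence no geometric bound holds. Atchadé & Wang (2015) found the same order for a different sampler, which resamples from an auxiliary chain.

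**Pitfall III. With a heavy-tailed likelihood, the sampler can build its own traps.** A long stay in one state fills the history with imputations specific to that state. These can lead to a region of much smaller posterior mass, which few history entries help the sampler to leave. Theorem B.1 shows that, for every $\epsilon$ and every $\psi(y)=o(y^2)$, there is a VAE with $p(\psi(w))<\infty$ for which AC-MWG does not converge. In particular, finiteness of all moments of order below two is insufficient.

Non-convergent adaptive samplers are known for specially designed adaptation rules (Łatuszyński et al., 2013). Here the rule is that of AC-MWG, and only the VAE is designed. The construction was suggested by random walks that increase conductances along their own path (Amir et al., 2020).

## 4 Remedies

We now give guarantees that account for the feedback. Formal statements and proofs are in the appendices.

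### 4.1 Square-integrable likelihoods

Suppose that $M=p(w^2)<\infty$, and define
$$
\theta(y)=p\big(w^2\mathbf 1\{w>y\}\big),\qquad \Gamma=\max\{r_{\hat x}(Z_0),\,1/r_{\hat x}(Z_0)\}.
$$
Our main result, Theorem A.4, gives constants $C,\gamma>0$, depending only on $\epsilon$ and $M$, such that
$$
\|\mathrm{Law}(Z_t,X_t)-\Pi\|\le C\Big\{\frac{\Gamma}{t}+\theta\big(t^{1/50}\big)\Big\}^{\gamma}\longrightarrow0. \tag{1}
$$
Averages of bounded functions along the run also converge.

The proof uses the prior component of the proposal to split the run into tours. Feedback within a tour occurs only if the tour selects one of its own imputations. Square-integrability makes the probability of this $O(1/n)$ for a tour starting at time $n$. That bound is not summable, so we also control what happens afterwards in two ways. First, reversibility limits the mass that such a selection can move into the tails. Second, the imputation that led to a state stays in the history and provides a way out of it.

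#### 4.1.1 Verification for Gaussian VAEs

Take a standard normal prior and a diagonal Gaussian decoder whose standard deviations satisfy $\log\sigma_i(z)\ge-K(1+|z|)$. This holds for any Lipschitz network followed by an exponential or softplus output. Then $w(z)\le e^{K'(1+|z|)}$ for some $K'$, so all moments of $w$ are finite and (1) decays polynomially for every encoder. These likelihoods need not be bounded: take a scalar $z$, decoder mean zero, $\sigma(z)=e^z$ and $x_{\rm obs}=0$.

### 4.2 Bounded likelihoods

If $w\le W$ and $a=\epsilon/W$, Theorem C.1 gives
$$
\|\mathrm{Law}(Z_t,X_t)-\Pi\|\le(1-a)^t+\frac{2}{a^2t}. \tag{2}
$$
By Pitfall II, the order in $t$ cannot be improved. A geometric rate can be recovered by changing the algorithm. With the lagged history $H_t=(X_0,\dots,X_{\lfloor t/2\rfloor})$, the error is at most $(1-a)^{\lceil t/2\rceil}$.

## 5 Discussion

For a fixed independence sampler, heavy-tailed weights only slow convergence. For AC-MWG they can prevent it, and the second moment of the likelihood is the threshold for a guarantee that covers all encoders. Common Gaussian VAEs satisfy this condition without a variance floor.

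The exponent in (1) is small, and we do not claim that it is optimal. The threshold is also a worst-case statement. The encoder in Theorem B.1 is far from the true posterior, and we do not know whether an exact encoder permits heavier tails.

## References

Amir, G., Benjamini, I., Gurel-Gurevich, O. and Kozma, G. (2020). Random walk in changing environment. *Stochastic Processes and their Applications* 130.

Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2022). Comparison of Markov chains via weak Poincaré inequalities with application to pseudo-marginal MCMC. *Annals of Statistics* 50.

Atchadé, Y. and Fort, G. (2010). Limit theorems for some adaptive MCMC algorithms with subgeometric kernels. *Bernoulli* 16.

Atchadé, Y. and Wang, Y. (2015). On the convergence rates of some adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability* 52.

Brown, A. and Rosenthal, J. S. (2024). Upper and lower bounds on the subgeometric convergence of adaptive Markov chain Monte Carlo. arXiv:2411.17084.

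Daeijavad, A. and Asoodeh, S. (2026). Local and global contraction principles for MCMC mixing. arXiv:2606.03033.

Deligiannidis, G., Jacob, P. E., Khribch, E. M. and Wang, G. (2024). On importance sampling and independent Metropolis–Hastings with an unbounded weight function. arXiv:2411.09514.

Fiol, M. A. and Garriga, E. (2009). Number of walks and degree powers in a graph. *Discrete Mathematics* 309.

Hofstadler, J. and Rudolf, D. (2026). Error bounds for simultaneous Wasserstein contractive adaptive increasingly rare MCMC. arXiv:2606.30018.

Holden, L., Hauge, R. and Holden, M. (2009). Adaptive independent Metropolis–Hastings. *Annals of Applied Probability* 19.

Łatuszyński, K., Roberts, G. O. and Rosenthal, J. S. (2013). Adaptive Gibbs samplers and related MCMC methods. *Annals of Applied Probability* 23.

Mattei, P.-A. and Frellsen, J. (2018). Leveraging the exact likelihood of deep latent variable models. *NeurIPS*.

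Mykland, P., Tierney, L. and Yu, B. (1995). Regeneration in Markov chain samplers. *Journal of the American Statistical Association* 90.

Roberts, G. O. and Rosenthal, J. S. (2007). Coupling and ergodicity of adaptive Markov chain Monte Carlo algorithms. *Journal of Applied Probability* 44.

Simkus, V. and Gutmann, M. U. (2023). Conditional sampling of variational autoencoders via iterated approximate ancestral sampling. *Transactions on Machine Learning Research*. arXiv:2308.09078.

Tierney, L. (1994). Markov chains for exploring posterior distributions. *Annals of Statistics* 22.

## A Proof of convergence

The proof has two parts. We show that the sampler is likely to have regenerated shortly before time $t$, and that it then approaches the target before its history changes much. Throughout this appendix $M<\infty$, and $C$ denotes constants that depend only on $\epsilon$ and $M$.

### A.1 Regeneration

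When entry $x$ is selected, the latent state moves according to the $\pi$-reversible kernel
$$
P_x(z,\cdot)=\alpha_x(z,\cdot)+(1-A_x(z))\delta_z,\qquad \alpha_x(z,dz')=\min\{r_x(z),r_x(z')\}\,\pi(dz').
$$
Here the acceptance probability $A_x(z)$ is the total mass of $\alpha_x(z,\cdot)$. Put
$$
h=\max\{1,w/\epsilon\},\quad \rho=1/h,\quad c=\pi(\rho),\quad \lambda=\rho\pi/c,\quad s_x=\min\{1,r_x\}.
$$
Then $s_x\ge\rho$, $\pi(h)\le1+M/\epsilon$ and $1/\pi(h)\le c\le\epsilon$, where the lower bound on $c$ is Jensen's inequality. Since $\min\{r_x(z),r_x(z')\}\ge s_x(z)s_x(z')$, we have
$$
\alpha_x(z,\cdot)\ge c\,s_x(z)\lambda,\qquad c\rho\le c\,s_x\le A_x\le s_x. \tag{3}
$$

We use the splitting of Mykland et al. (1995). Mark an accepted move from $z$ to $z'$ as a *regeneration* with probability $s_x(z)\rho(z')/\min\{r_x(z),r_x(z')\}$. The marks do not affect the sampler. By (3), given the past, the selected entry and an acceptance, the move is marked with probability at least $c$. A marked move lands according to $\lambda$, independently of the past.

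The kernel of unmarked iterations, including rejections, is at most
$$
Q_x(z,dz')=P_x(z,dz')-\rho(z)\rho(z')\pi(dz').
$$
This kernel is nonnegative and symmetric with respect to $\pi$, and $Q_x1=1-c\rho$. Replacing a subscript $x$ by a distribution $\mu$ will mean averaging over $x\sim\mu$.

**Lemma A.1.** *For integers $l\ge0$ define $u_l=\pi((1-c\rho)^l)$, and for $k,l\ge1$ define*
$$
v_l=\frac{2u_{\lfloor l/2\rfloor}}{c^2l},\qquad V_k=\sum_{l\ge k}l\,v_l.
$$
*For every distribution $\mu$, the following hold with $Q=Q_\mu$.*

1. $\pi Q^l1\le u_l\le C/(l+1)$.
2. $\lambda Q^l\le\pi/c$ *and* $\sum_{l\ge0}\lambda Q^l\le\pi/c^2$.
3. $\lambda Q^l1\le v_l\le C/l^2$ *and* $V_k\le C\{\theta(\sqrt k)+k^{-1/2}\}$. *In particular,* $V_1\le C$.
4. $\|\lambda P_\mu^l-\pi\|\le C/\sqrt l$ *for* $l\ge1$.

*Proof.* (1) This is a kernel version of the bound on walks by degree powers (Fiol & Garriga, 2009). The cases $l\le1$ are immediate. Let $d=1-c\rho>0$. The Markov kernel $Q/d$ has invariant measure $d\pi$, meaning the measure with density $d$ relative to $\pi$. Under the corresponding stationary path measure, $\pi Q^l1$ is the integral of $d(z_1)\cdots d(z_{l-1})$. Hölder's inequality bounds it by $\pi(d^l)$. Finally, use $(1-y)^l\le1/((l+1)y)$ with $y=c\rho$.

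(2) The first claim follows from $\lambda\le\pi/c$ and $\pi Q\le\pi$. By symmetry, $\lambda Q^l$ has density $Q^l\rho/c$ relative to $\pi$. Since $c\rho=(I-Q)1$, telescoping gives $\sum_lQ^l\rho\le1/c$.

(3) The quantity $c^2\lambda Q^i1=\pi Q^i1-\pi Q^{i+1}1$ is nonincreasing in $i$. Summing it over $\lfloor l/2\rfloor\le i\le l$ and applying part 1 proves the first claim. With $m=\lfloor k/2\rfloor$,
$$
V_k\le\frac4{c^2}\sum_{i\ge m}u_i=\frac4{c^3}\,\pi\big(h(1-c\rho)^m\big).
$$
The integral over $\{w>\sqrt k\}$ is at most $\theta(\sqrt k)/\epsilon$. Elsewhere $h\le\sqrt k/\epsilon$, so the integrand is at most $h^2/(c(m+1))\le Ch/\sqrt k$.

(4) We use a weak Poincaré argument (cf. Andrieu et al., 2022). The identity
$$
\min\{r_x(z),r_x(z')\}=\int_0^\infty\mathbf 1\{r_x(z)>y\}\,\mathbf 1\{r_x(z')>y\}\,dy
$$
shows that the self-adjoint operator $P_\mu$ on $L^2(\pi)$ has spectrum in $[0,1]$. Let $g=P_\mu^l(\rho/c-1)$, so that $\lambda P_\mu^l-\pi=g\pi$. Since $\pi((\rho/c-1)^2)\le1/c$, the spectral theorem and (3) give
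$$
\frac1{c(2l+1)}\ge\langle g,(I-P_\mu)g\rangle\ge\frac{c^2}2\iint(g(z)-g(z'))^2\lambda(dz)\lambda(dz')=c\,\pi\big(\rho(g-\lambda(g))^2\big).
$$
As $\pi(g)=0$, the Cauchy–Schwarz inequality yields
$$
\tfrac12\pi(|g|)\le\pi(|g-\lambda(g)|)\le\big\{\pi(h)\,\pi\big(\rho(g-\lambda(g))^2\big)\big\}^{1/2}\le C/\sqrt l. \qquad\square
$$

### A.2 Leaving a state

Let $\mathcal F_t$ contain everything up to the end of iteration $t$. Let $\mathcal G_t$ contain $\mathcal F_{t-1}$, the entry selected at iteration $t$ and the accept–reject decision, but not the proposed point or the mark. The next lemma bounds the time to regeneration however adverse the history is.

**Lemma A.2.** *There is $\kappa\in(0,1)$, depending only on $\epsilon$ and $M$, with the following property. Let $m$ be a $(\mathcal G_t)$-stopping time at which an acceptance other than the first occurs, and let $S$ be the first regeneration time with $S\ge m$. Then*
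$$
\mathbb E[S^\kappa\mid\mathcal G_m]\le Cm^\kappa.
$$
*Moreover, the first regeneration time $S_1$ of the run satisfies $\mathbb E[S_1^\kappa]\le C\Gamma^\kappa$.*

*Proof.* Let $m=m_0<m_1<\cdots$ be the successive acceptance times. Condition on $\mathcal G_{m_i}$, and let $x$ be the selected entry and $z$ the state being left. By (3), the new state $z'$ has density
$$
\frac{\min\{r_x(z),r_x(z')\}}{A_x(z)}\le\frac{\max\{1,r_x(z')\}}c
$$
relative to $\pi$. The new history has $m_i$ entries and still contains $x$. Until the next acceptance, each iteration therefore accepts with probability at least $c\,s_x(z')/m_i$. Hence
$$
\mathbb E\Big[\frac{m_{i+1}}{m_i}\,\Big|\,\mathcal G_{m_i}\Big]\le1+\frac{\pi(\max\{r_x,1/r_x\})}{c^2}\le1+\frac{1+\pi(h)}{c^2}=:K.
$$
By Hölder's inequality, for sufficiently small $\kappa$,
$$
\mathbb E\big[(m_{i+1}/m_i)^\kappa\,\mathbf 1\{m_i\text{ unmarked}\}\mid\mathcal G_{m_i}\big]\le K^\kappa(1-c)^{1-\kappa}\le1-c/2.
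$$
Now $S^\kappa\le\sum_{i\ge0}m_i^\kappa\,\mathbf 1\{m_0,\dots,m_{i-1}\text{ unmarked}\}$. Iterating the last bound gives $\mathbb E[S^\kappa\mid\mathcal G_m]\le2m^\kappa/c$.

The first acceptance needs separate treatment because it discards $\hat x$. By (3), its time has mean at most $\Gamma/c$, and its landing point has density at most $\Gamma/c$ relative to $\pi$. The mean holding time at any state $z'$ is at most $h(z')/c$. Thus the second acceptance time has mean at most $C\Gamma$. Applying the first claim at that time, followed by Jensen's inequality, completes the proof. $\square$

### A.3 The length of a tour

Write $\mathbb P_n$ for probability conditional on $\mathcal F_{n-1}$ and a regeneration at time $n$. Let $n+\tau$ be the next regeneration time, let $\mu$ be the empirical distribution of $X_0,\dots,X_{n-1}$, and put $Q=Q_\mu$.

We call iteration $n+j$ *step $j$*, and write $z_j=Z_{n+j}$ and $x_j=X_{n+j}$. A step is *old* if it selects one of the first $n$ entries, and *fresh* otherwise. After time $n$, each entry is selected with probability at most $1/n$. Consequently, whatever has happened before, the kernel of an old unmarked step is at most $Q$.

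**Lemma A.3.** *For integers $n,k,l\ge1$, with $L=k+l$,*
$$
\mathbb P_n(\tau>m)\le v_m+\frac Cn\Big\{V_k+\frac{k^{5/2}}{\sqrt l}+\frac{L^2}n\Big\}\qquad(m\ge L), \tag{4}
$$
$$
\mathbb P_n(\tau>s-n)\le\frac Cn\Big(\frac ns\Big)^{\kappa/6}\qquad(s\ge2n). \tag{5}
$$

*Proof.* Let $O_j$ be the event that steps $1,\dots,j$ are old and unmarked. Let $E_j$ be the event that $O_j$ holds and step $j+1$ is fresh. At most $j$ fresh entries are available at step $j+1$, so $E_0$ is empty and
$$
\mathbb P_n(O_j,\,z_j\in\cdot)\le\lambda Q^j,\qquad \mathbb P_n(E_j,\,z_j\in\cdot)\le\frac jn\lambda Q^j. \tag{6}
$$
In particular, $\sum_{j\ge k}\mathbb P_n(E_j)\le V_k/n$ for every $k\ge1$.

*Proof of (4).* If $\tau>m$, then $O_m$ or some $E_j$ occurs. By (6), it remains to bound $\mathbb P_n(E_j,\tau>L)$ for $j<k$.

For $0\le i<j$, let $E_{ji}\subset E_j$ be the event that step $j+1$ selects the entry generated at step $i$. This entry is available only if one of steps $i+1,\dots,j$ accepted. On $E_{ji}$, therefore, $z_j$ equals the proposal of one of those old steps.

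Given the past, the law of a proposal restricted to the event that its step is old is at most $q_\mu$, which equals $r_\mu\pi$ on the state space. The law of $x_i$ restricted to $O_i$ is at most $\nu/c$, by Lemma A.1(2). Summing over the possible steps gives
$$
\mathbb P_n(E_{ji},\,x_i\in dx,\,z_j\in dz)\le\frac{k}{cn}\,\nu(dx)\,r_\mu(z)\pi(dz). \tag{7}
$$
We also have $\mathbb P_n(E_{ji},\,z_j\in\cdot)\le\pi/(cn)$. Since $\pi(r_\mu)\le1$, for every $R>0$,
$$
\mathbb P_n(E_{ji},\,r_\mu(z_j)>R)\le\frac1{cnR}.
$$
On $\{r_\mu\le R\}$, the measure in (7) is at most a multiple of the product $\nu\otimes\pi$. As $\pi P_x=\pi$ for every $x$,
$$
\mathbb P_n(E_{ji},\,r_\mu(z_j)\le R,\,z_{j+1}\in\cdot)\le\frac{kR}{cn}\,\pi.
$$
By Lemma A.1(1), the probability that $E_{ji}$ occurs, $r_\mu(z_j)\le R$, and steps $j+2,\dots,j+l+1$ are all old and unmarked is at most $kRu_l/(cn)$. The conditional probability that one of these steps is fresh is at most $L^2/n$. Since $j+l+1\le L$, we obtain
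$$
\sum_{j<k}\mathbb P_n(E_j,\tau>L)\le\frac{k^2}{cn}\Big(\frac1R+kRu_l\Big)+\frac{V_1L^2}{n^2}.
$$
Taking $R=(ku_l)^{-1/2}$ proves (4).

*Proof of (5).* Take $k=\lceil s^{2/3}\rceil$ and $l=\lceil s^{5/6}\rceil$. Bounded values of $s$ are covered by increasing $C$, so assume $k\le s/2$. If $\tau>s-n$, then either $O_k$ occurs or some $E_j$ with $j<k$ occurs. The former has probability at most $v_k\le Cs^{-4/3}$.

On $E_j$, let $m$ be the first acceptance time at or after $n+j+1$. If $m>n+k+l$, then steps $j+1,\dots,j+l$ all reject at $z_j$. Each does so with conditional probability at most $1-c\rho(z_j)$, whichever entry is selected. By (6) and Lemma A.1(2), these cases have total probability at most
$$
\frac kn\sum_j\lambda Q^j\big((1-c\rho)^l\big)\le\frac{ku_l}{c^2n}\le\frac Cn\,s^{-1/6}.
$$
If $m\le n+k+l$, Lemma A.2 and Markov's inequality bound the conditional probability of $\tau>s-n$, given $\mathcal G_m$, by $C((n+k+l)/s)^\kappa$. These cases contribute at most
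$$
\frac{CV_1}n\big\{(n/s)^\kappa+s^{-\kappa/6}\big\}.
$$
Since $1\le n\le s$, each of the three contributions is at most $(C/n)(n/s)^{\kappa/6}$. $\square$

### A.4 Reaching the target

We compare the sampler with a chain whose history is frozen, following the coupling method of Roberts & Rosenthal (2007). After time $n$, implement each selection by first drawing a uniform old entry. With probability $1-n/|H|$, where $|H|$ is the current history size, replace it by a uniform fresh entry. The frozen chain always keeps the old entry, so its kernel is $P_\mu$. The two chains can be made to agree until the first fresh step, and
$$
\mathbb P_n(\text{one of steps }1,\dots,m\text{ is fresh})\le\sum_{j=1}^m\frac{j-1}{n+j-1}\le\frac{m^2}{n+m}. \tag{8}
$$

**Theorem A.4 (main theorem).** *Let $\epsilon\in(0,1)$ and $M=p(w^2)<\infty$. There are $C,\gamma>0$, depending only on $\epsilon$ and $M$, such that for every encoder, every $D$, every initial pair $(Z_0,\hat x)$ and every $t\ge1$, AC-MWG satisfies*
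$$
\|\mathrm{Law}(Z_t,X_t)-\Pi\|\le B_t:=C\Big\{\frac\Gamma t+\theta\big(t^{1/50}\big)\Big\}^\gamma.
$$
*In particular, it converges in total variation. For bounded measurable $f$, the average $T^{-1}\sum_{t=1}^Tf(Z_t,X_t)$ converges to $\Pi(f)$ in mean square. If $p(w^{2+\eta})<\infty$ for some $\eta>0$, then $B_t$ decays polynomially and the average also converges almost surely.*

*Proof.* Put
$$
k=\lceil t^{1/25}\rceil,\quad l=\lceil t^{2/5}\rceil,\quad L=k+l,\quad s=t-L,\quad b=V_k+t^{-1/10},\quad \delta=\sqrt b.
$$
By increasing $C$ we may assume $2L\le t/2$. We will show that
$$
\mathbb E\,\|\mathrm{Law}(Z_t\mid\mathcal F_{t-2L})-\pi\|\le C(\Gamma/t)^\kappa+Cb^{\kappa/12}. \tag{9}
$$
This is trivial if $b>1/4$, so assume $\delta\le1/2$.

Suppose that there is no regeneration in $(s-L,s]$. Then either $S_1>s$, or a tour starts at some $n\le s-L$ and has $\tau>s-n$. By Lemma A.2, $\mathbb P(S_1>s)\le C(\Gamma/t)^\kappa$. By (5), tours with $n\le\delta s$ contribute at most
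$$
C\sum_{n\le\delta s}n^{-1}(n/s)^{\kappa/6}\le C\delta^{\kappa/6}.
$$
For $n>\delta s\ge t^{19/20}/2$, both $k^{5/2}/\sqrt l$ and $L^2/n$ are at most $Ct^{-1/10}$. By (4), the remaining tours contribute at most
$$
\sum_{m\ge L}v_m+Cb\sum_{\delta s<n\le s}\frac1n\le\frac CL+\frac{Cb}\delta\le C\sqrt b.
$$
Thus the probability of no regeneration in $(s-L,s]$ is bounded by the right side of (9).

Otherwise, let $n$ be the first regeneration in that interval, so that $L\le t-n<2L$. The event that a given $n$ is this time depends only on $\mathcal F_{n-1}$ and on whether $n$ is a regeneration. By (8) and Lemma A.1(4), the law of $Z_t$ under $\mathbb P_n$ is within $4L^2/t+C/\sqrt L\le Cb$ of $\pi$. Since $n-1\ge t-2L$, averaging proves (9).

Lemma A.1(3) gives $b\le C\{\theta(t^{1/50})+t^{-1/50}\}$. As $\Gamma\ge1$ and total variation is at most one, the left side of (9) is at most $B_t$ with $\gamma=\kappa/600$. Appending $X_t\sim D(Z_t,\cdot)$ does not change the distance. This proves the stated bound, and $B_t\to0$ because $M<\infty$.

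Now let $|f|\le1$ and $\Pi(f)=0$, and write $f_t=f(Z_t,X_t)$. By (9), $|\mathbb E[f_uf_t]|\le2B_t$ whenever $u\le t-2L$. Only $O(T^{7/5})$ other pairs satisfy $u\le t\le T$. Therefore
$$
\mathbb E\Big[\Big(\frac1T\sum_{t=1}^Tf_t\Big)^2\Big]\le CT^{-3/5}+\frac4T\sum_{t=1}^TB_t\longrightarrow0.
$$
Under the higher moment condition, $\theta(y)\le y^{-\eta}p(w^{2+\eta})$, so both $B_t$ and this bound decay polynomially. Borel–Cantelli then gives almost sure convergence along $T=i^K$ for a sufficiently large integer $K$. Since $f$ is bounded and $(i+1)^K/i^K\to1$, convergence holds along all $T$. $\square$

The convergence statements extend to random initial pairs by conditioning and dominated convergence.

## B Proof that the threshold is sharp

We construct a latent space containing a sequence of increasingly small regions. Each will trap the sampler at its own time scale, with probability bounded away from zero.

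**Theorem B.1.** *Let $\epsilon\in(0,1)$, and let $\psi:[0,\infty)\to[0,\infty)$ satisfy $\psi(y)/y^2\to0$ as $y\to\infty$. There is a VAE with a uniform prior on $(0,1)$, a conditionally independent decoder and $p(\psi(w))<\infty$, and there is an initial pair, such that the law of $Z_t$ under AC-MWG does not converge weakly to $\pi$.*

*Proof.* **The model.** For $j\ge1$, choose an integer $N_j\ge100\cdot2^j$ so large that $T_j=2^jN_j$ satisfies
$$
\psi(T_j)/T_j^2\le2^{-j},\qquad \psi(T_j^2)/T_j^4\le8^{-j}.
$$
*Module $j$* consists of three layers of disjoint intervals, called cells. With $N=N_j$ and $T=T_j$, the layers are as follows.

| Layer | Number of cells | $\pi$-mass of each cell | Value of $w$ |
|---|---|---|---|
| $U_1$ | $N$ | $1/(NT)$ | $T$ |
| $U_2$ | $N$ | $1/(N^2T)$ | $T$ |
| $U_3$ | $T$ | $1/(N^2T)$ | $T^2$ |

The length of a cell is its mass divided by $w$. Place the modules side by side, accumulating at $0$. Their total mass is less than $0.004$. The remaining interval $O$, called the core, receives the remaining mass, with a constant value $w_O\in(0.99,1]$. Then
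$$
p(\psi(w))\le\psi(w_O)+\sum_j\Big\{\frac{2\psi(T_j)}{T_j^2}+\frac{4^j\psi(T_j^2)}{T_j^4}\Big\}<\infty.
$$
This $w$ is obtained by observing $x_{\rm obs}=0$ under the decoder $\mathcal N(0,w(z)^{-2})$.

The missing variable takes countably many values and is independent of $x_{\rm obs}$ given $z$. Each value $x$ has a *support* $S_x$, and the encoder is $\pi(\cdot\mid S_x)$. There are three kinds of value.

- From the core or any third layer, choose a module $j$ with probability $2^{-j}$, and then a uniform cell $I$ from its first two layers. Emit a *loop* with support $I$. Each loop of module $j$ has probability $1/(2T_j)$.
- From a first-layer cell $I$, emit a *bridge* with support $I\cup U_2$, within the same module.
- From a second-layer cell $I'$, choose a uniform third-layer cell $I''$ of the same module. Emit a *door* with support $I'\cup I''$.

The two parts of the support of a bridge or door have equal mass. Since $r_x=\epsilon/w+(1-\epsilon)\mathbf 1_{S_x}/\pi(S_x)$, the kernels $\alpha_x$ of Appendix A.1 satisfy
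$$
A_x(z)\le r_x(z)=\frac{\epsilon}{w(z)}\quad(z\notin S_x),\qquad \alpha_x(z,\cdot)\ge(1-\epsilon)\pi(\cdot\mid S_x)\quad(z\in S_x). \tag{10}
$$
Start in the core, with $\hat x$ a loop of module 1. Suppose, for a contradiction, that $Z_t$ converges weakly to $\pi$.

**Good times.** Fix a large $j$, let $U=U_1\cup U_2\cup U_3$ be its module, and put $n=\lfloor T^2/2000\rfloor$. Call a time $t\in[n,2n)$ *good* if

1. $Z_t\in O$;
2. $U$ has not been visited by time $t$;
3. each loop of module $j$ occurs between $n/(8T)$ and $2n/T$ times among $X_0,\dots,X_t$.

We claim that each such $t$ is good with probability at least $1/2$. Weak convergence gives $\mathbb P(Z_t\notin O)\le0.01$ for large $t$. By Cesàro averaging and Markov's inequality, it also shows that at least half of $Z_0,\dots,Z_t$ lie in $O$ with probability at least $0.98$.

Generate the successive loops of the run from an i.i.d. sequence $\xi_1,\xi_2,\dots$. On the event just described, between $\lceil n/2\rceil$ and $2n$ of these have been used. A given loop of module $j$ has expected count at least $n/(4T)$ among the first $\lceil n/2\rceil$ terms, and expected count $n/T$ among the first $2n$. Both are of order $T$. Chernoff bounds and a union bound over the $2N\le T$ loops show that condition 3 fails with probability at most $0.02+o(1)$.

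For condition 2, apply Doob's maximal inequality to the reverse martingale of sample means. With probability at least $0.95$, loops of module $j$ make up a fraction at most $20\cdot2^{-j}$ of every initial segment of $(\xi_i)$, and hence of every history.

Before $U$ is visited, these loops are the only entries whose supports meet $U$. Any other entry causes a move into $U$ with probability at most $p(U)\le3/T^2$. By (10), such a loop does so with probability at most
$$
p(U)+2\pi(S_x)\le(3+2^{j+1})/T^2.
$$
While the bound on the fraction holds, the probability of first entering $U$ is thus at most $43/T^2$ per iteration. Condition 2 therefore fails with probability at most $0.05+0.043$. This proves the claim.

**Entering the trap.** Condition on the run up to a good time $t$. Since $r_x\ge\epsilon/w$, iteration $t+1$ accepts a move into $U_1$ with probability at least $(\epsilon/T)\pi(U_1)=\epsilon/T^2$. Let $I$ be the cell entered.

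We prescribe the next four accepted moves, requiring each to occur between $T$ and $2T$ iterations after the previous one. For large $j$, the history size stays in $[n,3n]$ throughout. The last column of the table follows from (10).

| Accepted move | Entries available for it | Probability per iteration, at least |
|---|---|---|
| Within $I$ | at least $n/(8T)$ loops | $(1-\epsilon)/(24T)$ |
| Into some cell $I'\subset U_2$ | at least $T$ bridges | $(1-\epsilon)T/(6n)$ |
| Within $I'$ | at least $n/(8T)$ loops | $(1-\epsilon)/(24T)$ |
| Select a door and enter its third-layer cell | at least $T$ doors | $(1-\epsilon)T/(6n)$ |

The moves within $I$ and $I'$ release into the history the bridges and doors generated while waiting there.

At each stage, at most $2n/T+8T\le9T$ entries have supports containing the current cell. By (10), the total acceptance probability is at most $9T/n+1/T$. Hence there is $K$, depending only on $\epsilon$, such that each iteration accepts with probability at most $K/T$ and makes the prescribed move with probability at least $1/(KT)$.

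The history is fixed between acceptances. For $T\ge2K$, each stage therefore succeeds with conditional probability at least
$$
T\cdot\frac1{KT}\,(1-K/T)^{2T}\ge e^{-4K}/K.
$$

**Staying in the trap.** At most $4T$ doors of module $j$ have now been generated. All its third-layer cells have the same mass and the same $w$, so the probabilities of the rejections and moves above do not depend on which cells these doors name. Conditionally on the four stages and on the index of the selected door, the named cells are thus still independent and uniform.

With probability at least $(1-1/T)^{4T}\ge e^{-8}$, no other door names the cell just entered. Exactly one history entry then has a support containing the current state. By (10), the acceptance probability is at most $1/n+\epsilon/T^2\le2/n$. The sampler stays in place until time $3n$ with probability at least $(1-2/n)^{2n}\ge e^{-8}$.

**Conclusion.** The events constructed for different $t$ are disjoint, because $t+1$ is the time of the first visit to $U$. For all large $j$,
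$$
\mathbb P(Z_{3n}\in U_3)\ge n\cdot\frac12\cdot\frac\epsilon{T^2}\Big(\frac{e^{-4K}}K\Big)^4e^{-16}\ge\beta,
$$
where $\beta>0$ depends only on $\epsilon$. The modules accumulate at $0$, so $\limsup_t\mathbb P(Z_t\le y)\ge\beta$ for every $y>0$. Choosing $y$ with $\pi((0,y])<\beta$ contradicts weak convergence. $\square$

## C Proofs for bounded likelihoods

We first prove the upper bound (2), and then compute the leading term of the bias in an example.

**Theorem C.1.** *Let $w\le W$ and $a=\epsilon/W$. For every encoder and initial pair, AC-MWG satisfies (2). If its history is replaced by $H_t=(X_0,\dots,X_{\lfloor t/2\rfloor})$, the error at time $t$ is at most $(1-a)^{\lceil t/2\rceil}$.*

*Proof.* We have $\alpha_x(z,\cdot)\ge a\pi$. Each iteration can therefore be generated using an independent coin with head probability $a$. On heads, the sampler accepts an independent draw from $\pi$. On tails, it uses the $\pi$-invariant kernel $(P_x-a\pi)/(1-a)$, whose accepted part is $(\alpha_x-a\pi)/(1-a)$.

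Condition on the coins, and suppose that the last head up to time $t$ is at $n=t-m\ge1$. A chain whose history is frozen at $n$ has law $\pi$ at time $t$. The coupling used for (8) applies unchanged, so the conditional law of $Z_t$ is within $m^2/t$ of $\pi$. The total error is at most
$$
(1-a)^t+\frac1t\sum_{m\ge0}a(1-a)^mm^2\le(1-a)^t+\frac2{a^2t}.
$$

For the lagged history, condition on $\mathcal F_{\lfloor t/2\rfloor}$. The remaining $\lceil t/2\rceil$ iterations then use fixed kernels. Each preserves $\pi$ and dominates $a\pi$, so each contracts the distance to $\pi$ by a factor $1-a$. $\square$

For the example, take a uniform prior on $(0,1)$ and let $x_{\rm obs}$ be independent of $(z,x)$, so that $w\equiv1$. Let $B=[1/2,1)$. The missing variable equals $0$ when $z\notin B$, and is uniform on $\{0,1\}$ when $z\in B$. Use the exact posterior as the encoder, and take $\epsilon=1/2$.

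**Theorem C.2.** *In this model, if $Z_0\sim\pi$ and $\hat x=1$, then $\mathbb P(Z_1\in B\mid H_1=(0))=5/8$. For every initial pair,*
$$
\lim_{t\to\infty}t\,\{\mathbb P(Z_t\in B)-\pi(B)\}=\frac2{189}.
$$

*Proof.* All relevant functions are constant on $B^c$ and on $B$. Listing their values in that order,
$$
r_0=(\tfrac76,\tfrac56),\qquad r_1=(\tfrac12,\tfrac32),\qquad A_0=(1,\tfrac56),\qquad A_1=(\tfrac12,1).
$$
With $\hat x=1$, the event $H_1=(0)$ means that $X_0=0$ and the first proposal is accepted. Its joint probability with $Z_1\notin B$ is $\frac12\cdot\frac14+\frac14\cdot\frac14=\frac3{16}$. Its joint probability with $Z_1\in B$ is $\frac12\cdot\frac14+\frac14\cdot\frac34=\frac5{16}$. This proves the first claim.

For the second, put $f=\mathbf 1_B-1/2$ and use the coins of Theorem C.1, with $a=1/2$. Let $R_x=P_x-\pi/2$ be the unnormalised kernel for tails, and let $N_x$ be multiplication by the rejection probability $1-A_x$. Let $\mu_n$ be the empirical distribution of $X_0,\dots,X_{n-1}$, and define
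$$
e_{n,m}(\mu)=\mathbb E\big[f(Z_{n+m})\,\mathbf 1\{\text{tails at }n+1,\dots,n+m\}\ \big|\ \text{heads at }n,\ \mu_n=\mu\big].
$$
Decomposing at the last head, and using (8) for the bound, gives
$$
\mathbb E[f(Z_t)]=\frac12\sum_{m=0}^{t-1}\mathbb E[e_{t-m,m}(\mu_{t-m})]+O(2^{-t}),\qquad t\,|e_{t-m,m}(\mu)|\le2^{-m}m^2. \tag{11}
$$

Fix $m$. At each of the $m$ steps after $n$, the selected imputation has conditional law
$$
\mu+\frac1{|H|}\sum_i(\delta_{X_{n+i}}-\mu),\qquad n\le|H|\le n+m,
$$
where the sum is over the fresh entries already in the history. The entry $X_{n+i}$ is available at step $i+l+1$ exactly when at least one of the $l$ intervening steps accepts. With selections drawn from $\mu$, those steps have kernel $R_\mu^l-N_\mu^l$.

Expanding the finite product over the $m$ steps in powers of $1/n$ therefore gives
$$
e_{n,m}(\mu)=\frac1n\sum_{\substack{i,l,k\ge0\\ i+l+k+1=m}}2^{-i}\int\big[(R_\mu^l-N_\mu^l)(R_x-R_\mu)R_\mu^kf\big](z)\,\Pi(dz,dx)+O_m(n^{-2}),
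$$
uniformly in $\mu$. We used $\pi R_\mu^i=2^{-i}\pi$, which also shows that the zeroth-order term $\pi R_\mu^mf$ vanishes.

The coefficient of $1/n$ is a polynomial in $\mu$. By Theorem A.4, $\mu_n\to\nu=(3/4,1/4)$ in probability. Direct calculation gives
$$
R_xf=\beta_xf\ \text{ with }\ (\beta_0,\beta_1)=(\tfrac16,\tfrac12),\qquad R_\nu f=\tfrac14f,\qquad N_\nu f=\tfrac18f,
$$
and $\int(\beta_x-\frac14)f(z)\,\Pi(dz,dx)=\frac1{24}$. The bound in (11) permits dominated convergence, so
$$
\lim_{t\to\infty}t\,\mathbb E[f(Z_t)]=\Big(\frac12\sum_{i\ge0}2^{-i}\Big)\Big(\sum_{l\ge0}(4^{-l}-8^{-l})\Big)\Big(\sum_{k\ge0}4^{-k}\Big)\frac1{24}=\frac4{21}\cdot\frac43\cdot\frac1{24}=\frac2{189}. \qquad\square
$$
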